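# Disagreement and Volatility in Economic Models with Bayesian Hierarchies of Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyarko (1997) showed that the actions of Bayesian agents converge when best responses are contractions and priors are mutually absolutely continuous. We ask how much actions can fluctuate on the way, when likelihood ratios between priors are at most $e^D$ and private information is unrestricted. For games with scalar actions and linear best responses satisfying a coercivity condition, the worst-case variance ratio over $N$ dates is $N^{\kappa+o(1)}$, and we identify $\kappa$ exactly. In the linear market with demand slope $\beta>-1$, the worst-case exponent satisfies
$$\sin\frac{\pi\kappa}{2}=\frac{|\beta|\sinh(D/2)}{2\sqrt{1+\beta}}$$
whenever the right side is below one. For $\beta\ne0$, the common-prior variance bound can therefore fail by a power of $N$ under arbitrarily small disagreement. In bounded nonlinear forecasting economies with a fixed number of agents (at least two) and contraction modulus $\gamma$, the expected number of revisions of size $\varepsilon$ is at most polynomial in $1/\varepsilon$. Its worst-case exponent is asymptotic to $\log D/\log(1/\gamma)$ as $D\to\infty$. Under absolute continuity alone, every bounded convergent process is the output path of a class of firms in some contracting market. *JEL Classification Numbers:* C72, D82, D83, D84.

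## 1. INTRODUCTION

Keynes offered the beauty contest as an explanation of why markets move so much. A single Bayesian who forecasts a fixed quantity cannot move much. Her forecasts form a martingale, so the expected sum of her squared revisions is at most her prior variance, however often she revises. This fact underlies the variance bounds of [20] and the tests of belief movement in [4]. What replaces it when agents also forecast each other's forecasts?

Building on Townsend [21] and Feldman [10], Nyarko [17] proved that one martingale property survives: actions converge. He assumed that best responses are contractions, and he replaced the common prior by mutual absolute continuity, his condition (GH). For convergence, that replacement costs nothing. This paper determines what it costs in volatility. We measure disagreement by a bound $e^D$ on the likelihood ratios between priors, and we prove four results.

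1. For each linear game with scalar actions, and each $D$ at which a coercivity condition holds, we find the exact exponents of the largest and smallest variance ratios over $N$ dates (Theorem 5.1). Among such games with two or more agents and a strongly connected network, the ratio is bounded if and only if $D=0$ and the game has a weighted potential.

2. For the market studied by Townsend, Feldman and Nyarko, we give the exponent in closed form, with upper and lower bounds that match up to constants (Theorem 6.1).

3. For bounded nonlinear forecasting economies with a sup-norm contraction and finite $D$, we strengthen convergence to a polynomial bound on the number of revisions along sample paths. The exponent is asymptotically sharp as $D\to\infty$ (Theorems 7.1 and 7.2).

4. Under contraction and (GH) alone, convergence is the only restriction on the bounded output path of one class of firms (Theorem 8.1).

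Agents are myopic, as in [17]. The upper bounds allow all increasing information, including past prices. The lower bounds use specially designed signals and no price observations.

Section 2 gives an example. Sections 3 and 4 set up the model, and Sections 5–8 state the results. The proofs are in the appendices.

Several literatures are related. Higher-order beliefs are known to produce inertia, drift and violations of variance bounds in particular asset markets [1, 5, 13]. Disagreement about others' signals drives the fluctuations in [3]. Static volatility is maximized over Gaussian information structures with a common prior in [6]. The Hilbert space treatment of Bayesian equilibrium comes from [19, 22], and uniqueness across information structures is studied in [15]. We know of no earlier determination of how worst-case volatility grows with the horizon and with disagreement.

Mathematically, equilibria under increasing information are nested Galerkin approximations. Feischl [8] bounded their squared increments by a factor $N^{1-\delta}$. Gantumur [11] gives explicit exponents and examples of power growth, and [9] treats nonlinear equations. The analytic estimate in Lemma A.1 belongs to this circle of ideas, and we claim no priority for it. Our contribution in Sections 5 and 6 is to find the angle that a given game and a given disagreement determine, and to attain it with priors and signals. At $D=0$ this angle is a version of the essential phase of [18]. Section 7 uses the stopping-time method associated with Lépingle's inequality [14] and an inequality of Garsia and Neveu (see [12]).

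## 2. A MOTIVATING EXAMPLE

Take the Muth market of [17, Section 2]. Firms belong to finitely many classes with masses $\lambda_j>0$ summing to one. Class $j$ produces $y_{jn}$ at date $n$, and aggregate output is $y_n=\sum_j\lambda_jy_{jn}$. Profit maximization gives
$$y_{jn}=E_{jn}[\alpha-\beta y_n],\tag{2.1}$$
where $\alpha$ is unknown and $\beta>-1$ is known. We ignore nonnegativity constraints. With two equal classes, (2.1) becomes
$$E_{jn}[\alpha-by_{jn}-wy_{kn}]=0\quad(k\neq j),\qquad b=1+\beta/2,\quad w=\beta/2.\tag{2.2}$$
Note that $b^2-w^2=1+\beta$.

Under a common prior, Theorem 6.1 gives
$$\sum_nE(y_n-y_{n-1})^2\le\frac{\operatorname{Var}\alpha}{(1+\beta)^2}.\tag{2.3}$$
So in this market the infinite regress of expectations creates no excess volatility by itself.

Now let the two classes disagree about one coin toss. Class 1 gives heads probability $P\in(0,1)$, and class 2 gives it probability $1-P$. Write $i=\sqrt{-1}$ and put
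$$c=b+iw(2P-1),\qquad H=\frac12+\frac{\arg c}{\pi},\qquad u=\frac{c}{P-i(1-P)}.$$
Let $Z$ be the complex fractional Brownian motion (3.3) with index $H$, independent of the coin. Set $(z_1,z_2)=(1,i)$ on heads and $(z_1,z_2)=(i,1)$ on tails. Define
$$\alpha=\operatorname{Re}(uZ(1)),\qquad y_j(t)=\operatorname{Re}(z_jZ(t)),\quad 0\le t\le1.$$
At time $t$, class $j$ has privately observed the signal $y_j$ on $[0,t]$.

Producing $y_j(t)$ is then an equilibrium. Under the prior of class $j$, both $u/z_j$ and $(bz_j+wz_k)/z_j$ have mean $c$. By Lemma A.2(a), this class has the same forecast of $\alpha$ as of $by_j(1)+wy_k(1)$. By Lemma A.2(b), that is also its forecast of $by_j(t)+wy_k(t)$. This is (2.2).

Aggregate output equals $\operatorname{Re}((1+i)Z(t))/2$, a fractional Brownian motion. At the dates $t=n/N$, its expected squared changes sum to a constant times $N^{1-2H}$. If $\beta\ne0$, there are values of $P$ arbitrarily near $1/2$ for which $H<1/2$, and the sum is then unbounded in $N$. Yet the two classes agree completely on the joint law of $\alpha$ and aggregate output.

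### 2.1. *Outline of the Argument*

In the example, the argument of a complex number determines the roughness of output. Step I shows that an angle plays this role in general linear economies. Step II computes the worst angle in the market. Step III turns to nonlinear economies and sample paths, where the method is to count revisions one level of the belief hierarchy at a time.

## 3. NOTATION AND MATHEMATICAL PRELIMINARIES

Write a real square matrix as $A=S+Q$, with $S$ symmetric and $Q$ antisymmetric. If $S$ is positive definite, define
$$\angle A=\max_{z\in\mathbb C^m\setminus\{0\}}|\arg z^*Az|<\pi/2.$$
Otherwise put $\angle A=\pi/2$.

For $z=x+iy$ we have $z^*Az=x^TSx+y^TSy+2i\,x^TQy$. When $S$ is positive definite, it follows that $\tan\angle A=\|S^{-1/2}QS^{-1/2}\|$, and
$$|x^TAy|\le(1+\tan\angle A)(x^TSx)^{1/2}(y^TSy)^{1/2}.\tag{3.1}$$
In dimension two, $\det A=\det S+Q_{12}^2$, so in that case
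$$\sin\angle A=|Q_{12}|/\sqrt{\det A}.\tag{3.2}$$

For $0<H<1$ and independent Brownian motions $W_1,W_2$, let
$$Z(t)=\int_0^\infty(e^{it\nu}-1)\,\nu^{-H-1/2}\,(dW_1(\nu)+i\,dW_2(\nu)).\tag{3.3}$$
This is a case of the spectral representation of multivariate fractional Brownian motion [2, 7]. Its law is unchanged by multiplication by a complex number of modulus one. A change of variables gives
$$E\big[\operatorname{Re}\big(z(Z(t)-Z(t'))\big)\big]^2=c_H|z|^2|t-t'|^{2H},\qquad c_H>0.\tag{3.4}$$

## 4. THE FORMAL MODEL

### 4.1. *Priors and Information*

There are $m$ agents, or classes of identical agents. An *environment* consists of a measurable space $\Omega$, priors $\mu_1,\dots,\mu_m$, and a filtration $(\mathcal F_{jn})_{n\ge0}$ for each agent $j$. It has *disagreement at most $D$* if
$$\mu_j\le e^D\mu_k\quad\text{for all }j,k.$$
Thus $D=0$ means a common prior, and every finite $D$ implies (GH).

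We write $E_{jn}$ for expectation under $\mu_j$ given $\mathcal F_{jn}$. Unsubscripted expectations, variances and $L^2$ norms refer to $\mu_1$. Using another agent's prior changes only constants.

### 4.2. *Linear Economies*

Let $M$ be a real $m\times m$ matrix with positive diagonal. Let $\theta$ be a square-integrable vector of fundamentals, fixed over time. An *equilibrium path* consists of square-integrable, $\mathcal F_{jn}$-measurable actions $x_{jn}$ such that
$$E_{jn}[\theta_j-(Mx_n)_j]=0\quad\text{for all }j,n.\tag{4.1}$$
These are the first-order conditions of a game with quadratic payoffs. The market (2.1) has $M=I+\beta\mathbf 1\lambda^T$ and $\theta_j=\alpha$.

When its denominator is positive, the *variance ratio* is
$$\mathrm{VR}_N=\frac{\sum_{n=1}^NE|x_n-x_{n-1}|^2}{E|x_N-x_0|^2}.$$
It equals one for a martingale. Large values indicate reversals, and small values indicate momentum.

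### 4.3. *Contraction Economies*

Let $K:\Omega\times[-1,1]^m\to[-1,1]^m$ be measurable. Suppose that, for some $\gamma\in(0,1)$,
$$|K(\omega,x)-K(\omega,x')|_\infty\le\gamma|x-x'|_\infty.$$
Forecasts satisfy
$$x_{jn}=E_{jn}K_j(\cdot,x_n).\tag{4.2}$$
Under (GH), the contraction mapping theorem gives a unique solution at each date.

With bounded prices, the constrained and nonlinear Muth models of [17, Sections 5.2–5.3] take this form after rescaling. The forecast is the expected price, output is a Lipschitz function of it, and $\gamma$ is the modulus computed there.

## 5. STEP I: THE VOLATILITY EXPONENT OF A LINEAR ECONOMY

Define
$$\psi(M,D)=\inf_{\lambda\in(0,\infty)^m}\ \max_{\ell\in[1,e^D]^m}\angle\big(\operatorname{diag}(\lambda_j\ell_j)M\big).\tag{5.1}$$
The analyst chooses weights $\lambda$ to make the game as nearly symmetric as possible. Disagreement then distorts those weights by $\ell$. Our coercivity condition is $\psi(M,D)<\pi/2$.

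**THEOREM 5.1.** *Suppose $\psi(M,D)<\pi/2$, and put $\kappa=2\psi(M,D)/\pi$. Consider all square-integrable fundamentals and all environments with disagreement at most $D$. Each has a unique equilibrium path, and the following hold.*

*(i) For every $\kappa'>\kappa$ there is $C=C(M,D,\kappa')$ such that*
$$C^{-1}N^{-\kappa'}\le\mathrm{VR}_N\le CN^{\kappa'}\quad\text{for all }N.$$
*If $M$ is irreducible, the infimum in (5.1) is attained and one may take $\kappa'=\kappa$.*

*(ii) For every $N$, $\ \sup\mathrm{VR}_N\ge N^\kappa$ and $\inf\mathrm{VR}_N\le N^{-\kappa}$.*

*(iii) If $D=0$, the values $N^{\pm\kappa}$ are attained by equilibrium paths that are multivariate fractional Brownian motions of index $(1\mp\kappa)/2$, sampled at times $n/N$.*

**COROLLARY 5.2.** *Suppose in addition that $M$ is irreducible and $m\ge2$. The variance ratio is bounded above over all horizons, fundamentals and such environments if and only if $D=0$ and $\operatorname{diag}(\lambda)M$ is symmetric for some positive $\lambda$.*

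The symmetry condition says that the game has a weighted potential.

### 5.1. *Example (Imitation and Avoidance)*

Let agent 1 imitate agent 2 with strength $r>0$, while agent 2 avoids agent 1 with the same strength. Then $M_{11}=M_{22}=1$, $M_{12}=-r$ and $M_{21}=r$. By (3.2), $\psi(M,0)=\arctan r$. Even with a common prior, the worst-case variance ratio has order $N^{(2/\pi)\arctan r}$.

## 6. STEP II: THE EXPONENT OF THE MUTH MARKET

In the market all classes face the same fundamental, and the quantity of interest is aggregate output. Define
$$V_N(\beta,D)=\sup\frac{\sum_{n=1}^NE(y_n-y_{n-1})^2}{\operatorname{Var}\alpha}.$$
The supremum runs over finite divisions into classes, environments with disagreement at most $D$, intercepts with finite positive variance, and equilibrium paths.

**THEOREM 6.1.** *Let $\beta>-1$ and*
$$g=\frac{|\beta|\sinh(D/2)}{2\sqrt{1+\beta}}.$$

*(i) If $D=0$, then $V_N=(1+\beta)^{-2}$ for every $N\geq1$.*

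*(ii) If $0<g<1$, there are positive constants $c,C$, depending only on $\beta$ and $D$, such that*
$$cN^{(2/\pi)\arcsin g}\le V_N\le CN^{(2/\pi)\arcsin g}.$$
*Two equal classes suffice for the lower bound.*

*(iii) If $g\ge1$, then for every $\varepsilon>0$ there is $c_\varepsilon>0$ with $V_N\ge c_\varepsilon N^{1-\varepsilon}$.*

For small $D$ the exponent is $|\beta|D/(2\pi\sqrt{1+\beta})+O(D^3)$. It is therefore of first order in the disagreement.

The extremal markets add a random scale to the example of Section 2. Except near the ends of the range of scales, each class thinks that the other's fluctuations are equally likely to be larger or smaller than its own by the factor $e^{D/2}$. These are the beliefs of the two-envelope puzzle [16].

The scale has a heavy tail, so the normalization by variance matters. When $g<1$, truncation and the stability estimate (B.2) show that $V_N$ is unchanged if each intercept must be bounded. They do not give a bound common to all intercepts. The next section treats uniformly bounded economies.

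## 7. STEP III: REVISIONS ALONG SAMPLE PATHS

In a contraction economy, let $\mathrm{Rev}(\varepsilon)$ be the supremum of the number of pairs of dates
$$s_1<t_1\le s_2<t_2\le\cdots\qquad\text{with}\qquad |x_{t_l}-x_{s_l}|_\infty\ge\varepsilon.$$
The dates may be chosen after seeing the whole path. A path converges exactly when $\mathrm{Rev}(\varepsilon)$ is finite for every $\varepsilon>0$.

**THEOREM 7.1.** *Consider a contraction economy with $m$ agents, modulus $\gamma$ and disagreement at most $D$. Fix $\rho\in(\gamma,1)$ and put*
$$B=\frac{1100\,m\max(D,2)}{(\rho-\gamma)^2},\qquad p=\frac{\log B}{\log(1/\rho)}.$$
*Then $E\,\mathrm{Rev}(\varepsilon)\le B(2/\varepsilon)^p$ for $0<\varepsilon\le2$.*

Summing over dyadic values of $\varepsilon$ shows that paths have finite $p'$-variation almost surely for every $p'>p$.

To state sharpness, define
$$p_m(\gamma,D)=\limsup_{\varepsilon\to0}\frac{\log\sup E\,\mathrm{Rev}(\varepsilon)}{\log(1/\varepsilon)},$$
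where the supremum is over the economies of Theorem 7.1.

**THEOREM 7.2.** *For fixed $m\ge2$ and $\gamma\in(0,1)$,*
$$\lim_{D\to\infty}\frac{p_m(\gamma,D)}{\log D}=\frac1{\log(1/\gamma)}.$$
*The lower bound holds already for a two-agent linear beauty contest on finite state spaces.*

The formula reflects a trade-off. Each level of the belief hierarchy can multiply the number of revisions by roughly $D$, while it multiplies their size by $\gamma$. We do not determine $p_m(\gamma,D)$ exactly at fixed $D$.

## 8. WHAT HAPPENS WHEN DISAGREEMENT IS UNBOUNDED?

Nyarko obtains arbitrary action processes in economies where contraction fails [17, Proposition 9.1]. Under contraction and (GH), he proves that actions converge almost surely [17, Corollary 7.2]. For the path of one class, that conclusion has an exact converse.

**THEOREM 8.1.** *Let $0<|\beta|<1$. Let $(\xi_n)_{n\ge0}$ be any process with values in $[-1,1]$ that converges almost surely. There is a market with two equal classes, a two-valued intercept and mutually absolutely continuous priors with the following property. In its unique bounded equilibrium path, the output of class 1 has the law of $(\xi_n)$ under $\mu_1$.*

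Scaling $\alpha$ covers any bounded process, and adding a constant to $\alpha$ makes all outputs positive. The process may be deterministic, and may oscillate with an amplitude that decays arbitrarily slowly. Some quantitative form of (GH) is thus necessary for any bound like Theorem 7.1.

## 9. APPENDIX A: THREE LEMMAS

**LEMMA A.1.** *Let $0\le\kappa<1$. Let $h$ be a polynomial of degree less than $N$ with real coefficients. Suppose it maps the unit circle into the closed sector $|\arg|\le\pi\kappa/2$, vertex included. Then*
$$C^{-1}N^{-\kappa}h(1)\le h(0)\le CN^\kappa h(1),$$
*where $C$ depends only on $\kappa$.*

*Proof.* If $\kappa=0$ or $N=1$, then $h$ is constant. So assume $\kappa>0$, $N\ge2$ and $h\not\equiv0$.

By the Poisson formula, $h$ maps the open disc into the sector and has positive real part there. Hence $h^{1/\kappa}$ has nonnegative real part and is positive on $[0,1)$. Harnack's inequality, in its conformally invariant form, gives
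$$\max\left\{\frac{h(r)}{h(r')},\frac{h(r')}{h(r)}\right\}\le\left(\frac{2(1-r)}{1-r'}\right)^\kappa,\qquad0\le r\le r'<1.\tag{A.1}$$
Put $r_0=1-1/N$. By (A.1), $h(0)$ and $h(r_0)$ are within a factor $(2N)^\kappa$. It remains to compare $h(r_0)$ with $h(1)$.

Fix a smooth function $\chi$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $r\in[r_0,1]$, put $b_k=kr^{k-1}\chi(k/N)$ for $k\ge0$, and $b_k=0$ for $k<0$. Then
$$h'(r)=\frac1\pi\int_{-\pi}^{\pi}\operatorname{Re}h(e^{i\nu})\sum_kb_ke^{-ik\nu}\,d\nu.$$
We have $\sum|b_k|=O(N^2)$. The second differences of $(b_k)$ are $O(1)$ at $k=0$, are $O(1/N)$ for $1\le k\le2N$, and vanish elsewhere. Summing by parts twice gives
$$\Big|\sum_kb_ke^{-ik\nu}\Big|\le C\min(N^2,\nu^{-2}).$$
The Poisson kernel at $r_0$ is at least $N^{-1}/(N^{-2}+\nu^2)$. Since $\operatorname{Re}h\ge0$, we obtain
$$|h'(r)|\le C_1Nh(r_0)\quad\text{on }[r_0,1].$$
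Thus $h(1)\le(1+C_1)h(r_0)$. Applying (A.1) with $r=r_0$ and $r'=1-s/N$, where $0<s\le1$, also gives
$$h(1)\ge\big((s/2)^\kappa-C_1s\big)h(r_0).$$
Because $\kappa<1$, the coefficient is positive for a small $s$ depending only on $\kappa$. ∎

**LEMMA A.2.** *Let $|\varphi|<\pi/2$, and let $Z$ be given by (3.3) with $H=1/2+\varphi/\pi$. Let $(a,v)$ be a finitely-valued complex random pair, independent of $Z$, with $|v|$ equal to a constant $r>0$. For $t\le1$, let $\mathcal G_t$ be generated by $\operatorname{Re}(vZ(s))$, $0\le s\le t$. Put $c=E[a/v]$.*

*(a) If $c=0$, then $E[\operatorname{Re}(aZ(1))\mid\mathcal G_t]=0$.*

*(b) If $c\in e^{i\varphi}\mathbb R$, then $E[\operatorname{Re}(a(Z(1)-Z(t)))\mid\mathcal G_t]=0$.*

*Proof.* The process $Z'=vZ/r$ has the law of $Z$ and is independent of $(a,v)$. The field $\mathcal G_t$ is generated by $\operatorname{Re}Z'$ on $[0,t]$, and $E[aZ\mid Z']=rcZ'$. This proves (a).

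For (b), joint normality reduces the claim to showing that $\operatorname{Re}(c(Z'(1)-Z'(t)))$ is uncorrelated with $\operatorname{Re}Z'(s)$ for $s\le t$. Their covariance is $\operatorname{Re}(cI)$, where
$$I=\int_0^\infty(e^{i\nu}-e^{it\nu})(e^{-is\nu}-1)\,\nu^{-2H-1}\,d\nu.$$
The product of the two brackets is entire and is $O(|\nu|^2)$ at zero. It is bounded in the upper half-plane because $s\le t\le1$, and it is real on the imaginary axis. We may therefore rotate the contour to the positive imaginary axis, which gives $I\in e^{-i\pi H}\mathbb R$. Since $\varphi-\pi H=-\pi/2$, the number $cI$ is purely imaginary. ∎

For any process $z$, let $J(z)=1+\#\{n\ge1:z_n\ne z_{n-1}\}$.

**LEMMA A.3.** *On a filtered probability space, let $y$ be a real process with $|y_n|\le a$, not necessarily adapted. Put $x_n=E[y_n\mid\mathcal F_n]$. For $q\ge2$ and $0<\delta\le1$, there is a process $x'$ such that*
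$$\sup_n|x_n-x'_n|\le\delta a,\qquad\|J(x')\|_q\le6q\delta^{-2}\|J(y)\|_q.$$

*Proof.* Take $a=1$. Let $\tau_0=0$, and let $\tau_{l+1}$ be the first $n>\tau_l$ with $|x_n-x_{\tau_l}|>\delta$. Set $x'_n=x_{\tau_l}$ for $\tau_l\le n<\tau_{l+1}$.

Fix a horizon $T$. Let $X_l,Y_l,\mathcal G_l$ denote $x,y,\mathcal F$ at time $\tau_l\wedge T$, so that $X_l=E[Y_l\mid\mathcal G_l]$. Then
$$E[(X_{l+1}-X_l)^2\mid\mathcal G_l]=E[X_{l+1}^2-X_l^2-2X_l(Y_{l+1}-Y_l)\mid\mathcal G_l].$$
Put $A_l=\sum_{k=1}^l(X_k-X_{k-1})^2$, which is bounded by $4T$. Sum the last identity from $l$ onward, using $\sum_k|Y_{k+1}-Y_k|\le2(J(y)-1)$ and $A_l-A_{l-1}\le4$. This gives
$$E[A_\infty-A_{l-1}\mid\mathcal G_l]\le5E[J(y)\mid\mathcal G_l].$$

We finish with the Garsia–Neveu argument. By convexity and rearrangement,
$$A_\infty^q\le q\sum_l(A_l-A_{l-1})A_l^{q-1}=q\sum_l(A_\infty-A_{l-1})(A_l^{q-1}-A_{l-1}^{q-1}).$$
Taking expectations gives $EA_\infty^q\le5qE[J(y)A_\infty^{q-1}]$. By Hölder's inequality, $\|A_\infty\|_q\le5q\|J(y)\|_q$. The process $x'$ changes at most $A_\infty/\delta^2$ times up to date $T$. Let $T\to\infty$. ∎

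## 10. APPENDIX B: THE PROOFS

### *Proof of Theorem 5.1*

Write $\psi=\psi(M,D)$.

*Existence, uniqueness and stability.* Choose $\lambda$ for which the maximum in (5.1) is some $\psi'<\pi/2$. Let $L_j=d\mu_j/d\mu_1$. Almost surely, $L$ is a vector in $[1,e^D]^m$ multiplied by a scalar in $[e^{-D},1]$. On complex square-integrable vectors define
$$a(x,z)=E\big[z^*\operatorname{diag}(\lambda_jL_j)Mx\big].$$
By compactness, this form is bounded and satisfies $\operatorname{Re}a(x,x)\ge c\|x\|_2^2$, with constants independent of the environment. Also $|\arg a(x,x)|\le\psi'$.

Let $\mathcal H_n$ be the closed subspace of vectors whose $j$th coordinate is $\mathcal F_{jn}$-measurable for every $j$. Equation (4.1) says that $x_n\in\mathcal H_n$ and
$$a(x_n,z)=E\sum_j\lambda_jL_j\theta_j\bar z_j\quad\text{for all }z\in\mathcal H_n.\tag{B.1}$$
The Lax–Milgram theorem gives a unique solution, which is real. For any $\hat x\in\mathcal H_n$, testing against $x_n-\hat x$ gives
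$$\|x_n-\hat x\|_2\le C\Big\|\big(E_{jn}[\theta_j-(M\hat x)_j]\big)_j\Big\|_2.\tag{B.2}$$

*Part (i).* Put $d_n=x_n-x_{n-1}$. Subtracting (B.1) at consecutive dates shows that $a(d_n,d_l)=0$ for $l<n$. Define
$$h(\zeta)=\sum_{1\le n\le l\le N}a(d_n,d_l)\zeta^{l-n}.$$
For $|\zeta|=1$ we have $h(\zeta)=a(U,U)$, where $U=\sum_n\zeta^{-n}d_n$. So Lemma A.1 applies with exponent $2\psi'/\pi$. Now
$$h(0)=\sum_na(d_n,d_n),\qquad h(1)=a(x_N-x_0,x_N-x_0).$$
These are comparable to the numerator and denominator of $\mathrm{VR}_N$. Since $\psi'$ can be arbitrarily near $\psi$, the bounds follow.

Suppose $M$ is irreducible, and take a minimizing sequence of weights with $\lambda_1=1$. Applying (3.1) to coordinate vectors bounds $\lambda_j/\lambda_k$ above whenever $M_{jk}\ne0$. By irreducibility all ratios are bounded, so a subsequence converges to a positive vector $\lambda$.

For each $\ell$, the limit matrix $A=\operatorname{diag}(\lambda_j\ell_j)M$ has all values $z^*Az$ in the closed sector of half-angle $\psi$. Inequality (3.1) passes to the limit with constant $1+\tan\psi$, so $Sy=0$ implies $Ay=0$. But $M$ is nonsingular because $\psi<\pi/2$. Hence $S$ is positive definite, the infimum is attained, and we may take $\psi'=\psi$.

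*A dual description of the angle.* If $\psi=0$, parts (ii) and (iii) follow by taking a common prior, a publicly observed Brownian motion $x(t)$, and $\theta=Mx(1)$. So assume $\psi>0$.

We claim that zero lies in the convex hull of the compact set of vectors
$$\Big(\operatorname{Im}\big[e^{-i\psi}\ell_j\bar z_j(Mz)_j\big]\Big)_{j=1}^m,\qquad\ell\in[1,e^D]^m,\quad z\in\mathbb C^m,\ |z|=1.$$
If not, strict separation gives $\lambda\in\mathbb R^m$ such that
$$\operatorname{Im}\big[e^{-i\psi}z^*\operatorname{diag}(\lambda_j\ell_j)Mz\big]<0\quad\text{for all such }\ell,z.$$
Taking coordinate vectors for $z$ shows that every $\lambda_j$ is positive. Using both $z$ and $\bar z$ shows that the quadratic form takes values in the open sector $|\arg|<\psi$. By compactness, the maximum in (5.1) at this $\lambda$ is less than $\psi$, a contradiction.

Therefore, for $\varphi=\psi$, there are finitely many triples $(p_s,\ell^s,z^s)$, with $p_s>0$ summing to one, such that
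$$\sum_sp_s\ell_j^s\,\bar z_j^s(Mz^s)_j\in e^{i\varphi}\mathbb R\quad\text{for every }j.\tag{B.3}$$
Conjugating the $z^s$ gives (B.3) for $\varphi=-\psi$. Fix either sign and put $H=1/2+\varphi/\pi$. We must attain or approach the ratio $N^{1-2H}$.

*Part (iii).* Here every $\ell_j^s$ equals one. Take independent copies $Z_s$ of (3.3), and put
$$x(t)=\sum_s\sqrt{p_s}\operatorname{Re}(z^sZ_s(t)),\qquad\theta=Mx(1).$$
Agent $j$ observes the past of $x_j$. By (B.3) and the covariance computation in Lemma A.2, the variable $(M(x(1)-x(t)))_j$ is uncorrelated with that past, and so is independent of it. Thus (4.1) holds at the times $n/N$, and (3.4) gives $\mathrm{VR}_N=N^{1-2H}$.

*Part (ii).* We now treat $s$ as a state about which agents disagree. An agent could infer something about $s$ from the size $|z_j^s|$ of her signal. We introduce a random scale that makes this inference supply exactly the weights in (B.3).

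Let $T$ be large. Give agent $j$ the unnormalized prior
$$p_s\ell_j^s\,R^{-3}\,dR\quad\text{on pairs }(s,R),\qquad1\le R\le T,$$
and let $Z$ be independent of $(s,R)$.

The total masses $m_j$ of these measures may differ if $D>0$. In that case add publicly announced states $o_1,\dots,o_m$ at which fundamentals and actions are zero. Put $c_k=(\max_jm_j-m_k)/(e^D-1)$. Agent $k$ gives $o_k$ weight $e^Dc_k$, and all other agents give it weight $c_k$. The total masses are now equal, and are bounded away from zero and infinity as $T\to\infty$. After normalization, disagreement is at most $D$.

On the original states define
$$\hat x_j(t)=R\operatorname{Re}(z_j^sZ(t)),\qquad\theta=M\hat x(1).$$
At date $n$, agent $j$ knows $r_j=R|z_j^s|$ and the path of $\hat x_j$ up to time $t=n/N$. Consider her residual $E_{jn}[\theta_j-(M\hat x(t))_j]$.

If $r_j=0$, she knows nothing about $Z$, and the residual is zero. Let $\eta$ be the smallest nonzero value among all the $|z_j^s|$. If $1\le r_j\le\eta T$, a change of variables shows that her posterior on $s$, given $r_j$, is proportional to
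$$p_s\ell_j^s|z_j^s|^2.\tag{B.4}$$
By (B.3), the posterior mean of $(Mz^s)_j/z_j^s$ then lies in $e^{i\varphi}\mathbb R$. Apply Lemma A.2(b) conditionally on $r_j$, with $v=Rz_j^s$ and $a=R(Mz^s)_j$. The residual is again zero.

The remaining event is known to agent $j$ at date zero, and on it $R<1/\eta$ or $R>\eta T$. By conditional Jensen, the second moment of the residual is at most
$$C\left(\int_1^{1/\eta}+\int_{\eta T}^T\right)R^2R^{-3}\,dR=O(1).$$
By (B.2), the true equilibrium satisfies $\|x_n-\hat x(n/N)\|_2=O(1)$ as $T\to\infty$. On the other hand, (3.4) gives
$$\|\hat x(t)-\hat x(t')\|_2^2=v_T|t-t'|^{2H},$$
where $v_T$ has order $\log T$. For fixed $N$, it follows that $\mathrm{VR}_N\to N^{1-2H}$ as $T\to\infty$. ∎

### *Proof of Corollary 5.2*

By Theorem 5.1, the ratio is bounded above exactly when $\psi=0$. Since the infimum is attained, this holds exactly when some positive $\lambda$ makes $\operatorname{diag}(\lambda_j\ell_j)M$ symmetric positive definite for every admissible $\ell$. As $M$ has a nonzero off-diagonal entry, this forces $D=0$.

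Conversely, suppose $D=0$ and $\operatorname{diag}(\lambda)M$ is symmetric. The condition $\psi<\pi/2$ implies that the eigenvalues of $M$ have positive real part. Hence the symmetric matrix $\operatorname{diag}(\lambda)^{1/2}M\operatorname{diag}(\lambda)^{-1/2}$ is positive definite. So is $\operatorname{diag}(\lambda)M$, and $\psi=0$. ∎

### *Proof of Theorem 6.1*

Subtracting a constant from $\alpha$ shifts all outputs by a constant, so assume $E\alpha=0$. Use the form $a$ above, with the class masses as weights, and write $x_n=(y_{jn})_j$.

*Part (i).* Here $a$ is an inner product. If a real profile $x$ has aggregate $y$, then
$$a(x,x)=E\sum_j\lambda_jx_j^2+\beta Ey^2\ge(1+\beta)Ey^2.$$
By (B.1), $x_n$ is the $a$-orthogonal projection of $x^*=\alpha\mathbf 1/(1+\beta)$ on $\mathcal H_n$. Bessel's inequality gives
$$(1+\beta)\sum_nE(y_n-y_{n-1})^2\le a(x^*,x^*)=\frac{\operatorname{Var}\alpha}{1+\beta}.$$
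Equality holds if nothing is known at date 0 and $\alpha$ is revealed at date 1.

*Part (ii), upper bound.* Fix a state and use the inner product $\langle x,z\rangle=\sum_j\lambda_jL_jx_j\bar z_j$. Put $f=(1/L_j)_j$. The integrand of $a$ is the form of the operator
$$x\mapsto x+\beta\langle x,f\rangle\mathbf 1.$$
We have $\langle\mathbf 1,f\rangle=1$. Since $\max_jL_j\le e^D\min_jL_j$, the Kantorovich inequality gives
$$|\mathbf 1|^2|f|^2=\Big(\sum_j\lambda_jL_j\Big)\Big(\sum_j\lambda_j/L_j\Big)\le\cosh^2(D/2).$$

The operator preserves the span of $\mathbf 1$ and $f$, and is the identity on its orthogonal complement. If the span is a line, the operator acts on it as $1+\beta$. Otherwise its restriction has trace $2+\beta$ and determinant $1+\beta$. In an orthonormal basis, its antisymmetric part satisfies
$$|Q_{12}|=\tfrac12|\beta|\sqrt{|\mathbf 1|^2|f|^2-1}\le g\sqrt{1+\beta}.$$
Its symmetric part therefore has positive trace and determinant at least $(1+\beta)(1-g^2)$. By (3.2), its angle is at most $\arcsin g$.

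Thus $a$ has angle at most $\arcsin g$. It is also bounded and coercive in the norm $(E\sum_j\lambda_j|x_j|^2)^{1/2}$, with constants depending only on $\beta$ and $D$. Testing (B.1) against $x_n$ bounds the squared norm of $x_n$ by $C\operatorname{Var}\alpha$. This norm dominates the $L^2$ norm of aggregate output. The argument for Theorem 5.1(i) now gives the upper bound.

*Part (ii), lower bound.* Take two equal classes, $\varphi=-\arcsin g$ and $H=1/2+\varphi/\pi$. For real $\chi$, put
$$\zeta=e^{D/2+i\chi},\qquad c=b+\tfrac w2(\zeta+\zeta^{-1}).$$
Then
$$\operatorname{Im}(e^{-i\varphi}c)=-b\sin\varphi+w\big[\sinh(D/2)\cos\varphi\sin\chi-\cosh(D/2)\sin\varphi\cos\chi\big].$$
As a function of $\chi$, the second term has amplitude $|w|(\sinh^2(D/2)+g^2)^{1/2}=bg$. We can therefore choose $\chi$ so that $c\in e^{i\varphi}\mathbb R$. Moreover $c\neq0$, since $g<1$ implies $|w|\cosh(D/2)<b$.

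Use the construction of Theorem 5.1(ii) with two equally weighted states:
$$z=(1,\zeta),\ \ell=(e^D,1)\qquad\text{and}\qquad z=(\zeta,1),\ \ell=(1,e^D).$$
The total masses are equal by symmetry. Replace $\theta$ by the common intercept
$$\alpha=R\operatorname{Re}(uZ(1)),\qquad u=\frac{2c}{1+\zeta^{-1}}.$$

When $|\zeta|\le r_j\le T$, formula (B.4) gives the two states equal posterior weight. Both $u/z_j$ and $(Mz)_j/z_j$ then have posterior mean $c$. The two parts of Lemma A.2 show, as in Section 2, that the residual in (2.2) vanishes. The other scales contribute $O(1)$ to its second moment, as before.

The candidate's aggregate output is $R\operatorname{Re}((1+\zeta)Z(t))/2$. Letting $T\to\infty$ and using (B.2) and (3.4) gives
$$V_N\ge\frac{|1+\zeta|^2}{4|u|^2}N^{1-2H}.$$
The constant is positive because $|\zeta|>1$, and $1-2H=(2/\pi)\arcsin g$.

*Part (iii).* The quantity $V_N$ is nondecreasing in $D$. Apply (ii) at smaller values of $D$ for which $g$ is near one. ∎

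### *Proof of Theorem 7.1*

Let $q=\max(D,2)$, and put $\|X\|_*=\max_j\|X\|_{L^q(\mu_j)}$. For every $j$,
$$\|X\|_*\le e^{D/q}\|X\|_{L^q(\mu_j)}\le e\|X\|_{L^q(\mu_j)}.\tag{B.5}$$
We construct processes $z^k$ with values in $[-1,1]^m$ such that
$$\sup_n|z_n^k-x_n|_\infty\le\rho^k\ \text{ a.s.},\qquad\|J(z^k)\|_*\le B^k.\tag{B.6}$$

Start with $z^0=0$, and suppose $z^0,\dots,z^k$ have been constructed. Write $K(z^k)=\sum_{l=0}^ky^l$, where
$$y^0=K(z^0),\qquad y^l=K(z^l)-K(z^{l-1})\quad(l\geq1).$$
By contraction, $|y_n^l|_\infty\le2\rho^l$. Since $K$ does not depend on the date, $\|J(y^l)\|_*\le2B^l$.

For each $j$ and $l$, apply Lemma A.3 under $\mu_j$ to $y_j^l$, with
$$a=2\rho^l,\qquad\delta_l=\tfrac14(\rho-\gamma)(\rho/2)^{k-l}.$$
Sum the resulting approximations over $l$ and truncate to $[-1,1]$. Call the result $z_j^{k+1}$.

The process $E_{jn}K_j(z_n^k)$ is within $\gamma\rho^k$ of $x_{jn}$. The approximations add an error of at most $\sum_l2\rho^l\delta_l\le(\rho-\gamma)\rho^k$. This proves the first part of (B.6) at level $k+1$.

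The count $J$ is subadditive over sums and coordinates, and truncation does not increase it. By (B.5), and because $B\ge8/\rho^2$,
$$\|J(z^{k+1})\|_*\le\frac{192\,e\,mq}{(\rho-\gamma)^2}\sum_{l=0}^k\Big(\frac4{\rho^2}\Big)^{k-l}B^l\le\frac{384\,e\,mq}{(\rho-\gamma)^2}B^k\le B^{k+1}.$$
This completes the induction.

Let $k$ be the least integer with $2\rho^k<\varepsilon$. Every revision of $x$ of size $\varepsilon$ forces a change in $z^k$. Hence $E\,\mathrm{Rev}(\varepsilon)\le B^k\le B(2/\varepsilon)^p$. ∎

### *Proof of Theorem 7.2*

For the upper bound, let $D\to\infty$ and then $\rho\downarrow\gamma$ in Theorem 7.1.

For the lower bound, use the beauty contest
$$K_1=(1-\gamma)\theta+\gamma x_2,\qquad K_2=(1-\gamma)\theta+\gamma x_1,\qquad|\theta|\le1.$$
Any other agents have $K_j=0$ and prior $\mu_1$. Fix $\delta\in(0,1)$. For large $D$, put
$$d=\left\lfloor\frac{D-\log8}{\log(1/\delta)}\right\rfloor\ge2.$$

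*States and types.* The states are the nodes of an ordered $d$-ary tree of depth $k\ge1$. Agent 1 owns the nodes of even depth, and agent 2 owns the others. In state $v$, the owner has type $v$, and the other agent's type is the parent of $v$. At the root, agent 2 has a separate dummy type.

*Priors.* Put $\pi_v=1$ at the root. If $v'$ is the $l$th child of $v$, put $\pi_{v'}=\frac12(1-\delta)\delta^{l-1}\pi_v$. The owner of $v$ gives state $v$ weight $\delta^d\pi_v$, and the other agent gives it weight $2\pi_v$.

Each agent's total weight lies between 1 and 4. After normalization, likelihood ratios are at most $8\delta^{-d}\le e^D$, and the root has $\mu_1$-probability at least $\delta^d/4$. A type $v$ that is not a leaf gives probability $(1-\delta)\delta^{l-1}$ to her $l$th child and probability $\delta^d$ to $v$ itself.

*Fundamental and signals.* Number the leaves $1,\dots,d^k$ from left to right. Let $s_1,\dots,s_{d^k}$ be independent fair signs, independent of the state under both priors. Put $\theta=s_t$ at leaf $t$, and $\theta=0$ at other nodes.

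At date $t\le d^k$, each agent knows her type and $s_1,\dots,s_t$. For each child of her type whose leaves all precede $t$, she also knows whether that child is the state. No information arrives after date $d^k$.

*Revisions.* Fix $t\geq1$, and let $v_0,\dots,v_k$ be the path from the root to leaf $t$. At date $t$ and in state $v_l$, where $l<k$, the owner of $v_l$ gives probability $1-\delta$ to $v_{l+1}$.

By linearity, date-$t$ actions are linear combinations of $s_1,\dots,s_t$, with coefficients depending on the state. The coefficient of $s_t$ is the equilibrium for the fundamental equal to the indicator of leaf $t$, so it is nonnegative everywhere. It is at least $1-\gamma$ for the owner at that leaf. Working up the path, agent 1's coefficient at the root is at least
$$\varepsilon_k=(1-\gamma)\big(\gamma(1-\delta)\big)^k.$$

At the root, given the earlier signs, at least one of the two values of $s_t$ therefore makes $|x_{1t}-x_{1,t-1}|\ge\varepsilon_k$. Thus $E\,\mathrm{Rev}(\varepsilon_k)\ge\delta^dd^k/8$. Letting $k\to\infty$ gives
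$$p_m(\gamma,D)\ge\frac{\log d}{-\log(\gamma(1-\delta))}.$$
Divide by $\log D$, let $D\to\infty$, and then let $\delta\to0$. ∎

### *Proof of Theorem 8.1*

Under $\mu_1$, take four independent objects:

- the process $\xi$;
- a uniform variable $U$ on $[0,1]$;
- a fair sign $\sigma$;
- a time $\tau\in\{1,2,\dots,\infty\}$ with $\mu_1(\tau>n)=q_n=(1+2^{-n})/2$.

Put $\eta_n=1/2$ if $U\le\frac12+\xi_n/(4q_n)$, and $\eta_n=-1/2$ otherwise. Then $E[\eta_n\mid\xi]=\xi_n/(4q_n)$. The threshold converges almost surely, and $U$ almost surely differs from its limit. So $\eta_n$ is eventually constant. Let $S_n$ be its number of switches through date $n$.

Under $\mu_2$, give $(\xi,U)$ the same law, and set
$$\mu_2(\sigma=s,\ \tau>n\mid\xi,U)=q_n3^{-S_n}\frac{1+s\eta_n}{2},\qquad s=\pm1.$$
At $n=0$ these two numbers sum to one. A switch multiplies the last factor by at most three, so each number is strictly decreasing in $n$. Each has a positive limit because there are finitely many switches. The formula therefore defines a conditional law that gives positive mass to every value of $(\sigma,\tau)$. The same is true under $\mu_1$, so the priors are mutually absolutely continuous.

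At date $n$, class 1 knows $\xi_0,\dots,\xi_n$. Class 2 knows $(\xi,U)$ from the start and is told $\sigma$ at date $\tau$. Thus $E_{2n}\sigma$ equals $\eta_n$ before $\tau$ and equals $\sigma$ from $\tau$ onward. It follows that
$$E_{1n}\sigma=0,\qquad E_{1n}E_{2n}\sigma=\xi_n/4.$$

Put $c=-8(1+\beta)/\beta$, and define
$$\alpha=c\sigma,\qquad y_{1n}=\xi_n,\qquad y_{2n}=\frac{cE_{2n}\sigma-w\xi_n}{b}.$$
Equation (2.2) holds for class 2 by construction. For class 1,
$$E_{1n}[by_{1n}+wy_{2n}]=\frac{b^2-w^2+wc/4}{b}\,\xi_n=0=E_{1n}\alpha.$$
These outputs are bounded. Since $|\beta|<1$, the contraction mapping theorem shows that they form the only bounded equilibrium path. ∎
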